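# A direct proof of NP-completeness for load-constrained attacks under equal load redistribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a system of $N$ lines in which the load of a failed line is shared equally by the survivors. Gulcu, Chatziafratis, Zhang and Yağan showed that it is NP-complete to decide whether an attack on $k$ lines of total load at most $Q$ can make at least $k'$ lines fail, the data being written in binary. We give a short proof that starts from Exact Cover by 3-Sets and assumes the hardness of no numerical problem. The reduction looks only at whether a first overload occurs, and it is verified by counting the ones in a binary expansion. It applies whether lines fail on exceeding or on reaching their capacity. Separately, we show that, unless $\mathrm{P}=\mathrm{NP}$, no reduction can work with polynomially bounded integer loads or with inverse-polynomial relative slack in the budget $Q$. The same argument solves the problem without a budget in polynomial time, which answers a question of the same authors.

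## I. Introduction

When a line of a power system trips, its flow moves to other lines, which may trip in turn. The *equal load redistribution* model describes such cascades by dividing the displaced flow evenly among all surviving lines. Its robustness against random attacks was analyzed by Yağan [3] and by Zhang and Yağan [4].

Gulcu, Chatziafratis, Zhang and Yağan [1], extending the conference paper [2], turned to an adversary who chooses the $k$ lines to attack. Their main theorem concerns an adversary who must also keep the total load of these lines within a budget $Q$. It states that deciding whether at least $k'$ lines can be made to fail, the ER-$k$-$k'$-$Q$ problem, is NP-complete.

In this paper we prove that theorem in full by a single reduction from Exact Cover by 3-Sets. Each triple becomes a line, and its load is its incidence vector read as a binary number. The point is that the constraint of attacking exactly $k$ lines, which is part of the problem anyway, already rules out carries. The proof therefore needs no intermediate number problem, no enlarged base or auxiliary digits, and no description of how a cascade ends.

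The reduction in [1] is itself short once its inputs are granted, and the simplification lies in removing those inputs. Two ideas are borrowed. Using a common free space to trap the attacked load at $Q$ is from [1]. Excluding carries by counting ones is from Cygan et al. [7].

We also ask whether the large numbers and the tight budget could be removed as well. A dynamic program shows that they cannot, unless $\mathrm{P}=\mathrm{NP}$, in a sense made precise after Theorem 2. When there is no budget, the same program finds an optimal attack on $k$ lines in polynomial time. The complexity of that problem was left open in [1].

Section II fixes the model and Section III reviews the earlier proof. The new proof is in Section IV. Section V contains the dynamic program, on which the new proof does not depend.

We write $[N]=\{1,\dots,N\}$ and $L(A)=\sum_{i\in A}L_i$. All input numbers are rationals written in binary.

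## II. System Model

Line $i\in[N]$ has an initial load $L_i\ge0$, a capacity $C_i>L_i$, and *free space* $S_i=C_i-L_i$. An attack removes a set $A$ of lines. Whenever lines are removed, the load they currently carry is split evenly among the lines still alive. Any line whose load then exceeds its capacity is *overloaded* and is removed too. The process ends when no alive line is overloaded, and $n_\infty(A)$ denotes the number of lines left.

Suppose that the lines in $F\ne[N]$ have failed so far. Total load is conserved, and all survivors have received the same increments. Hence a line $i\notin F$ is overloaded exactly when

$$
x(F):=\frac{L(F)}{N-|F|}>S_i. \tag{1}
$$

We call this the *strict* failure rule, and use it unless stated otherwise. Under the *weak* rule a line fails as soon as it reaches its capacity, so $>$ becomes $\ge$ in (1).

## III. Relevant Work: Hardness through Subset Sum

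The proof in [1, Sec. VI] is the only earlier one known to us; we have not been able to consult the preliminary version [2]. It starts from $k$-Subset Sum, which asks whether $k$ of $N$ given integers add up to $Q$. The integers become loads, and every line receives free space $Q/(N-k)$. The argument draws on three further facts:

1. $k$-Subset Sum with non-negative entries is NP-hard. This is taken as known.
2. With equal free spaces, an attack destroys either no further line or the whole system. This is used to replace $k'$ by $N$, after which a criterion for total collapse is applied.
3. An algorithm from [2] evaluates an attack in polynomial time.

None of these is quoted below. There is also a point about ties. The model in [1] is defined with the strict rule, whereas the reduction uses the weak one. Under the strict rule, no attack on $k$ lines of load at most $Q$ overloads a line of free space $Q/(N-k)$. This is easily repaired, and in our instances the tie never arises.

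The classical source of the first fact is Karp's encoding of exact covers [5], which writes $N$ sets in base $N+1$ so that no carry can occur. Cygan et al. [7, Sec. 4.3] work in base two instead. They exclude carries by controlling the number of ones, and add extra fields of digits to enforce the counts; see also [8, App. B]. In our setting the attack size $k$ enforces the count, so the extra fields are unnecessary.

## IV. The Attack Problem with a Total Load Constraint

The ER-$k$-$k'$-$Q$ problem of [1] is the following.

**INPUT:** Pairs $(L_i,C_i)$ with $0\le L_i<C_i$ for $i\in[N]$, integers $0<k<k'\le N$, and a budget $Q>0$.

**OUTPUT:** Whether there is a *successful* attack, that is, a set $A\subseteq[N]$ with $|A|=k$, $L(A)\le Q$ and $n_\infty(A)\le N-k'$.

The only result we cite is the NP-completeness of *Exact Cover by 3-Sets* [5], [6, problem SP2]: *given three-element subsets $T_1,\dots,T_N$ of $X=\{1,\dots,3k\}$, decide whether $k$ of them partition $X$.* Listing a triple several times does not change the answer, so we take $N>k$.

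**Theorem 1** ([1])**.** *The ER-$k$-$k'$-$Q$ problem is NP-complete, under either failure rule.*

**Proof.** The problem is in NP, since the cascade started by $A$ is computed by applying the test (1) for at most $N$ rounds.

Given the triples $T_1,\dots,T_N$, set

$$
L_i=\sum_{j\in T_i}2^j,\qquad Q=\sum_{j\in X}2^j,\qquad C_i=L_i+\frac{Q-1}{N-k},\qquad k'=k+1. \tag{2}
$$

This is a valid instance, computable in polynomial time. Let $|A|=k$. By (1), a $(k+1)$-st line fails if and only if $L(A)>Q-1$. The two rules agree here, because $L(A)$ is even and $Q-1$ is odd. Together with the budget, this gives

$$
A\text{ is successful}\iff L(A)=Q. \tag{3}
$$

Now $L(A)$ is a sum of $3k$ powers of two, one for each element of each chosen triple. If the chosen triples partition $X$, this sum is $Q$. Otherwise two of them overlap, so two terms are equal. Merging equal terms by $2^j+2^j=2^{j+1}$ for as long as possible then shows that $L(A)$ has fewer than $3k$ ones in binary. As $Q$ has $3k$ ones, $L(A)\ne Q$. The successful attacks are therefore precisely the exact covers. ∎

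It follows that minimizing $n_\infty(A)$ subject to $|A|=k$ and $L(A)\le Q$ is NP-hard. The restrictions obtained in [1] are also retained. All free spaces in (2) are equal, so the test (1) is the same for every line, and $k'$ may be replaced by any value from $k+1$ to $N$.

A reader who prefers to start from a number problem can skip the last paragraph of the proof, and ordinary Subset Sum suffices. Given positive integers $a_1,\dots,a_n$ and a positive integer target $b$, take the $N=2n$ loads $2a_1,\dots,2a_n,0,\dots,0$. Put $k=n$ and $Q=2b$, with $C_i$ and $k'$ as in (2). The loads of the $k$-element sets are exactly twice the subset sums, so (3) completes the reduction.

## V. Limits to Further Simplification

The instances (2) have exponentially large loads, and every successful attack spends the whole budget. We now show why both features are present. Following [1], ER-$k$-$k'$ denotes the decision problem without the constraint $L(A)\le Q$, and ER-$k$ denotes the problem of minimizing $n_\infty(A)$ subject only to $|A|=k$.

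### A. A Criterion for the Size of a Cascade

Number the lines so that $S_1\le\dots\le S_N$. As observed in [1, Sec. IV-C], the lines that are not attacked fail in this order. When the cascade reaches line $i$, all earlier lines have failed, whether or not they were attacked. The test at $i$ thus involves only the attacked lines after $i$.

**Lemma 1.** *Let $S_1\le\dots\le S_N$ and $k'\le N$. An attack $A$ makes at least $k'$ lines fail if and only if every $i\notin A$ satisfies*

$$
i+|B|>k'\qquad\text{or}\qquad \sum_{j<i}L_j+L(B)>(N-i+1-|B|)\,S_i, \tag{4}
$$

*where $B=A\cap\{i+1,\dots,N\}$.*

**Proof.** For $i\notin A$, put $F_i=\{1,\dots,i-1\}\cup B$, a set that contains $A$. Condition (4) says that $|F_i|\ge k'$ or $x(F_i)>S_i$. Since loads are non-negative, $x(F)$ does not decrease when $F$ grows.

Suppose that (4) is violated at $i$. As long as the failed set $F$ lies in $F_i$, every $j\notin F_i$ has $S_j\ge S_i\ge x(F_i)\ge x(F)$. So the cascade never leaves $F_i$, and fewer than $k'$ lines fail.

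Conversely, suppose that the final failed set $F$ has fewer than $k'$ lines, and let $i$ be the smallest surviving index. Then $F_i\subseteq F$, so $|F_i|<k'$ and $x(F_i)\le x(F)\le S_i$. Thus (4) is violated at $i$. ∎

### B. A Dynamic Program

Among sets $B$ of a given size, a larger load can only help in (4). This allows a dynamic program in the manner of Lawler and Moore [9], run from line $N$ down to line $1$. Part (c) below adds the rounding technique familiar from Knapsack [10]. Running times count arithmetic operations on numbers of polynomial length.

**Theorem 2.**

*(a) ER-$k$-$k'$ can be solved in time $O(N\log N+Nk)$, and ER-$k$ in time $O(Nk\log N)$.*

*(b) If the loads are integers, ER-$k$-$k'$-$Q$ can be solved in time $O(N\log N+Nk(Q+1))$.*

*(c) Given an instance of ER-$k$-$k'$-$Q$ and a rational $\varepsilon\in(0,1)$, one can in time $O(N\log N+Nk^2/\varepsilon)$ either find a successful attack or conclude that no successful attack has $L(A)\le(1-\varepsilon)Q$.*

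**Proof.** We first solve an auxiliary problem. Given non-negative integers $r_1,\dots,r_N$ and $R$, find a set $A$, if one exists, with

$$
|A|=k,\qquad r(A):=\sum_{i\in A}r_i\le R,\qquad n_\infty(A)\le N-k'. \tag{5}
$$

Sort the lines by free space, and call $(|B|,r(B))$ the *label* of a set $B$. Start with $\mathcal B_{N+1}=\{\emptyset\}$. For $i=N,\dots,1$, build $\mathcal B_i$ as follows.

1. For each $B\in\mathcal B_{i+1}$, take $B\cup\{i\}$ as a candidate. If $i$ and $B$ satisfy (4), take $B$ as a candidate too.
2. Discard the candidates whose size exceeds $k$ or whose $r$-value exceeds $R$.
3. For each remaining label, keep one candidate of largest load.

Return a set of size $k$ from $\mathcal B_1$, if there is one.

A returned set has passed the test (4) at every line outside it, so it satisfies (5) by Lemma 1.

Conversely, let $A$ satisfy (5) and put $A_i=A\cap\{i,\dots,N\}$. We claim that $\mathcal B_i$ contains a set with the label of $A_i$ and load at least $L(A_i)$. This is clear for $i=N+1$. Let $B\in\mathcal B_{i+1}$ be such a set for $A_{i+1}$. If $i\in A$, consider the candidate $B\cup\{i\}$. If $i\notin A$, then (4) holds for $A_{i+1}$ by Lemma 1. It therefore holds for $B$, which has the same size and no smaller load, so $B$ is a candidate. In both cases we have a candidate with the label of $A_i$ and load at least $L(A_i)$. It survives step 2, and step 3 can only replace it by another such set. This proves the claim, and the case $i=1$ shows that a set is returned.

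Each $\mathcal B_i$ has at most $(k+1)(R+1)$ members. Store each by its label, its load and a pointer to its predecessor, and precompute the sums $\sum_{j<i}L_j$. The total time is then $O(N\log N+Nk(R+1))$.

For (a), take all $r_i=0$ and $R=0$. To solve ER-$k$, sort once and find the largest attainable $k'$ by binary search. If no $k'>k$ is attainable, every attack on $k$ lines is optimal.

For (b), take $r_i=L_i$ and $R=\lfloor Q\rfloor$.

For (c), take $r_i=\lceil kL_i/(\varepsilon Q)\rceil$ and $R=\lfloor k/\varepsilon\rfloor$. When $|A|=k$,

$$
\frac{k}{\varepsilon}\cdot\frac{L(A)}{Q}\;\le\; r(A)\;\le\;\frac{k}{\varepsilon}\left(\frac{L(A)}{Q}+\varepsilon\right).
$$

So $r(A)\le R$ implies $L(A)\le Q$. As $r(A)$ is an integer, $L(A)\le(1-\varepsilon)Q$ implies $r(A)\le R$. ∎

Assume $\mathrm{P}\ne\mathrm{NP}$, and consider any polynomial-time many-one reduction from an NP-hard problem to ER-$k$-$k'$-$Q$. By (b), with $Q$ capped at the total load, it cannot produce only polynomially bounded integer loads. By (c), for no polynomial $p>1$ can all the YES-instances it produces have a successful attack of load at most $(1-1/p(n))Q$, where $n$ is the instance size. In this sense, large or finely specified loads and a nearly exhausted budget occur in every reduction.

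## VI. Conclusion

The NP-completeness of the load-constrained attack problem follows from Exact Cover by 3-Sets through the single substitution (2). The first overload and the budget force the attacked load to equal $Q$, and the binary expansion of $Q$ forces an exact cover. The hardness comes from the budget, since without it an optimal attack can be found in polynomial time.

Two directions remain. Theorem 2 provides an exact benchmark against which the heuristics of [1] could be measured. It would also be interesting to know whether ER-$k$ can be solved in nearly linear time for every $k$.
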